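# Masking of Switching Attacks by Data Injection in Stochastic Linear Systems: Exact Conditions and Optimal Detection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An attacker who switches a system into another mode may try to conceal the switch by injecting data, so that the residual of the operator's filter stays white. We determine when this is possible for linear systems with Gaussian noise and a prescribed attacked mode, allowing every causal, nonlinear and randomized injection based on partial observations. On a finite horizon, we describe all attainable Gaussian laws of the residual by explicit linear matrix conditions. For time-invariant systems with nondegenerate residual noise, we find the optimal false-alarm exponent against the worst injection and initial state. This exponent vanishes if and only if a spectral identity holds and an $H_\infty$ model-matching problem has value at most one. In that case, under a stabilizability assumption, one linear injection makes the law of the entire residual sequence equivalent to that of white noise. Otherwise, one scalar filter exposes the switch, whatever is injected, with exponentially small error probabilities.

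## 1. Introduction

A switching attack changes the dynamics of a cyber-physical system, for instance by operating a circuit breaker. The change leaves a trace in the statistics of the measurements, which a mode-matched filter can pick up. An attacker who also injects false data may try to erase this trace. Injection can add randomness, but it can cancel only the noise that the attacker observes in time. We ask exactly when this is enough to hide the switch, and how well the switch can be detected when it is not.

***Literature review.*** Yong, Zhu and Frazzoli [1] model combined switching and data injection attacks, and infer the mode from the whiteness of generalized innovations [2]. In [1, Section 5.2.1] they give a sufficient condition for an attack to be unidentifiable by their estimator. It requires the direct feedthrough from the injection to the residual to have full row rank, and the resulting attack matches the mean and covariance of each residual sample. Exact conditions are known for static topology attacks [3] and for mode distinguishability in noiseless systems [4].

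For stochastic systems, Bai, Pasqualetti and Gupta [5] measure stealthiness by the false-alarm exponent of an arbitrary detector and relate it to a Kullback–Leibler rate. Later work treats spectral trade-offs [6], tests of the joint law of the innovations [7], and likelihood or whiteness constraints on the attacker [8, 9]. In this line of work the plant is the one the operator assumes, so injecting nothing is perfectly stealthy. After a switch, the existence of any stealthy injection is itself in question.

We use several known ideas. Our finite-horizon argument adapts the proof of Arveson's distance formula [10] through Parrott's theorem [11, 12]. Its conclusion is an analogue, for whole trajectories, of covariance steering with output feedback [13]. Our detector combines blockwise testing against an adaptive adversary [14] with characteristic functions, which are used in [15] to isolate a Gaussian component from unknown shifts.

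***Contributions.*** We prove three results for linear systems with Gaussian noise. No moment bound or linearity is imposed on the injection.

1. For any fixed mode sequence and finite horizon, we characterize the attainable means and covariances of the residual, and show that a linear injection attains each of them with a Gaussian law (Theorem 1).
2. For time-invariant systems with nondegenerate residual noise, we determine the minimax false-alarm exponent and construct detectors that approach it (Theorem 2).
3. Under an additional stabilizability assumption, we show that a switch can be masked forever exactly when a spectral identity and an $H_\infty$ bound hold. Every other switch is detectable with exponentially small errors (Theorem 3).

None of the three theorems needs direct feedthrough of the injection, as in [1], or right invertibility, as in the tight results of [5]. To our knowledge, they give the first necessary and sufficient conditions for masking a switch in a stochastic dynamic system.

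***Paper Organization.*** Section 2 gives a motivating example and Section 3 formulates the problem. Sections 4, 5 and 6 prove the three results. Section 7 solves two examples in closed form, and Section 8 concludes. An algebraic lemma is proved in the Appendix.

## 2. Motivating Example

Let the measured frequency deviation of a control area obey
$$y_k=a\,y_{k-1}+b\,(\xi_k+d_{k-\tau}),$$
where $\xi_k$ is standard white Gaussian load noise. The attacker reads $y_k$ and chooses $d_k$, which acts after $\tau\ge1$ steps. In the normal mode $(a,b)=(0.2,1)$, so the operator expects $\nu_k=y_k-0.2y_{k-1}$ to be standard white noise. Suppose that a breaker attack alters the inertia and damping, giving $(a,b)=(0.8,0.8)$.

If $\tau=1$, the attacker can produce $\nu_k=0.8\xi_k+0.6\zeta_k$ with private white noise $\zeta$. The switch is then hidden.

If $\tau=2$, then $\nu_k$ equals $0.8\xi_k+0.48\xi_{k-1}$ plus a term chosen freely at time $k-2$. Since $0.8^2+0.48^2<1$, each sample with $k\ge2$ can still be made exactly standard normal. However,
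$$0.8\nu_k+0.6\nu_{k-1}=0.64\,\xi_k+0.864\,\xi_{k-1}+(\text{a term fixed by time }k-2).$$
This combination has variance $1$ in the normal mode, and variance above $1.156$ under every injection. Thus matching each sample does not hide the switch. We will see that scalar obstructions of this kind are the only ones.

## 3. Problem Formulation

### 3.1 Attack Modeling

The operator presumes mode $q$, while the attacker has put the plant in mode $q'$:
$$x_{k+1}=A^{q'}x_k+G^{q'}d_k+w_k,\qquad y_k=C^{q'}x_k+H^{q'}d_k+v_k. \tag{1}$$
Here $d_k$ is the signal injected into actuators and sensors, and $w_k,v_k$ are white Gaussian noises. The operator runs a filter matched to $q$:
$$\hat x_{k+1}=A^q\hat x_k+L^q(y_k-C^q\hat x_k),\qquad \nu_k=\Gamma^q(y_k-C^q\hat x_k). \tag{2}$$
The residual $\nu_k\in\mathbb R^m$ is normalized to be i.i.d. $\mathcal N(0,I)$ when $q$ is true. We call this law *white*.

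For a Kalman filter, $\nu$ and $y$ determine each other, so tests on $\nu$ include all tests on $y$. The input and state filter of [1, 2] also has the form (2), with $\nu$ its generalized innovation. In that case our results concern all tests on this innovation.

***Attacker Model Assumptions.*** The attacker knows the model and observes a signal $\eta_k$, which may be empty. An *injection* is a sequence
$$d_k=\pi_k(\omega,\eta_0,\dots,\eta_k),$$
where the maps $\pi_k$ are measurable and the private randomness $\omega$ is independent of the noise and the initial state.

### 3.2 System Description

We collect the plant, the filter, any linear controller and any delay lines in one system:
$$s_{k+1}=As_k+B\xi_k+Gd_k,\qquad \nu_k=Cs_k+D\xi_k+Hd_k,\qquad \eta_k=Es_k+F\xi_k. \tag{3}$$
The $\xi_k$ are i.i.d. standard Gaussian vectors, independent of $s_0$. In Section 4 the matrices may depend on $k$, which covers any fixed mode sequence. Elsewhere they are constant.

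Let $\bar\nu$ and $\bar\eta$ be the outputs for $d=0$. The difference $\eta_k-\bar\eta_k$ is a known linear function of $d_0,\dots,d_{k-1}$. By induction, injections are therefore exactly the sequences in which $d_k$ is a measurable function of $(\omega,\bar\eta_0,\dots,\bar\eta_k)$. An injection is *linear* if $d=K\bar\eta+d'$, where $K$ is causal and linear and $d'$ is a Gaussian sequence generated from $\omega$.

For constant matrices, we identify sequences with real formal power series in the delay $\lambda$, and put
$$W=D+\lambda C(I-\lambda A)^{-1}B,\quad T=H+\lambda C(I-\lambda A)^{-1}G,\quad U=F+\lambda E(I-\lambda A)^{-1}B.$$
The maps from noise to residual that time-invariant feedback can produce form the set
$$\mathcal M=\{W+TKU:\ K\text{ a formal power series}\}.$$
No stability is required of $K$, since the attacker need not keep its signals bounded.

Let $r$ be the normal rank of $T$. Let $T^\perp$ be the polynomial matrix, constructed in the Appendix, whose $m-r$ rows form a basis of the left kernel of $T$. For a power series $M$, we write $M_{[N]}$ for its block lower triangular Toeplitz matrix on $N$ time steps. The symbol $\int$ denotes the mean over $|\lambda|=1$, and $^*$ denotes the adjoint. We set $\|M\|_\infty=\infty$ if $M\notin H_\infty$.

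***System Assumptions.*** The following are used only where stated.

- **(A1)** $D$ has full row rank.
- **(A2)** There are matrices $Z_1,Z_2$ such that $A+BZ_1$ and $A+BZ_2$ are Schur stable, $C+DZ_1=0$ and $E+FZ_2=0$.

Both hold for (1)–(2) in the following standard situation: $w$ and $v$ are independent with covariances $Q$ and $R\succ0$; $(A^{q'},Q^{1/2})$ is stabilizable; $A^q$ and $A^q-L^qC^q$ are stable; and $\eta_k$ consists of some entries of $C^{q'}x_k+v_k$. Indeed, $\Gamma^q$ has full row rank, which gives (A1). For (A2), let $w$ be a stabilizing state feedback, and take $v=C^q\hat x-C^{q'}x$ for $Z_1$ and $v=-C^{q'}x$ for $Z_2$. The attacked mode may be unstable.

### 3.3 Security Problem Statement

**Definition 1 (Masking).** The switch is *maskable* if there is one injection for which, from every initial state $s_0$, the law of $(\nu_k)_{k\ge0}$ and the white law are mutually absolutely continuous.

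This definition tolerates an initial transient. Under a masking injection, any sequence of tests whose false-alarm probabilities tend to zero also has detection probabilities tending to zero.

**Definition 2 (Detection Exponent).** A *detector* is a sequence of alarm events, the $N$th depending on $\nu_0,\dots,\nu_{N-1}$. Let $\alpha_N$ be its probability under the white law. Let $\beta_N$ be the supremum of the probability of no alarm under (3), over all deterministic initial states and all injections. The *detection exponent* is
$$\rho=\sup\Big\{\liminf_{N\to\infty}\tfrac1N\log\tfrac1{\alpha_N}:\ \text{detectors with }\beta_N\to0\Big\}\in[0,\infty].$$

**Problem 1.** Given (3),

1. characterize the Gaussian laws that the attacker can give the residual on a finite horizon,
2. determine $\rho$ and construct detectors that approach it, and
3. decide when the switch is maskable.

## 4. Attainable Residual Laws

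We begin with Problem 1.1. Fix a horizon $N$, and let $s_0$ be Gaussian, possibly deterministic. Stacking the samples gives
$$\nu=\bar\nu+\sum_{j=0}^{N-1}\mathsf T_jd_j\in\mathbb R^{mN}$$
for known matrices $\mathsf T_j$. Let $\bar\mu=\mathbb E\bar\nu$. For $-1\le k\le N-1$, define
$$\mathcal V_k=\{h:\ \mathsf T_j^\top h=0\text{ for all }j>k\},\qquad \Pi_k=\operatorname{Cov}(\bar\nu\mid\bar\eta_0,\dots,\bar\eta_k),$$
with $\Pi_{-1}=\operatorname{Cov}(\bar\nu)$. Thus $\mathcal V_k$ describes the combinations that no injection after time $k$ can affect, and $\Pi_k$ is the attacker's uncertainty at time $k$. The spaces increase to $\mathcal V_{N-1}=\mathbb R^{mN}$, and the matrices decrease. A matrix relation *on* a subspace refers to the quadratic forms restricted to it.

**Lemma 1 (Uncancelled Noise).** For every injection and every $h\in\mathcal V_k$, the variable $h^\top\nu$ is the sum of two independent variables, one of which is $\mathcal N(0,h^\top\Pi_kh)$. In particular,
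$$\mathbb E\cos(h^\top\nu)\le\exp(-\tfrac12h^\top\Pi_kh).$$

*Proof.* The variable $h^\top(\bar\nu-\mathbb E[\bar\nu\mid\bar\eta_0,\dots,\bar\eta_k])$ has the stated law and is independent of $(\omega,\bar\eta_0,\dots,\bar\eta_k)$. The rest of $h^\top\nu$ is a function of the latter variables. The bound follows by multiplying characteristic functions. ∎

**Theorem 1 (Attainable Laws).** Consider (3) on a finite horizon, with Gaussian $s_0$ and possibly time-varying matrices. For a vector $\mu$ and a matrix $\Sigma\succeq0$, the following are equivalent.

(a) Some injection makes $\nu$ square integrable with mean $\mu$ and covariance $\Sigma$.

(b) We have $\mu-\bar\mu\perp\mathcal V_{-1}$, and
$$\Sigma=\Pi_{-1}\text{ on }\mathcal V_{-1},\qquad \Sigma\succeq\Pi_k\text{ on }\mathcal V_k\quad(0\le k<N).$$

(c) Some linear injection gives $\nu\sim\mathcal N(\mu,\Sigma)$.

*Proof.* Clearly (c) implies (a). Next, (a) implies (b), by Lemma 1 and because $h^\top\nu=h^\top\bar\nu$ for $h\in\mathcal V_{-1}$.

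Assume (b). Write $\bar\nu-\bar\mu=\mathsf Wz$ and $\bar\eta_k-\mathbb E\bar\eta_k=\mathsf U_kz$ with $z$ standard Gaussian. Let $\mathcal Z_k=\sum_{j\le k}\operatorname{range}\mathsf U_j^\top$, and let $P_k$ be the orthogonal projector onto $\mathcal Z_k^\perp$. Then $P_{-1}=I$, $P_kP_{k-1}=P_k$ and $\Pi_k=\mathsf WP_k\mathsf W^\top$. We first construct a matrix $S$ with
$$S^\top S\preceq\Sigma,\qquad P_kSh=P_k\mathsf W^\top h\quad\text{for all }k\text{ and }h\in\mathcal V_k. \tag{4}$$

We use Parrott's theorem [11] in the following form. Let $\mathcal V'\subset\mathcal V$ and $\mathcal Z$ be Euclidean spaces, and let $P$ be an orthogonal projector in $\mathcal Z$. Suppose that $S':\mathcal V'\to\mathcal Z$ and $S'':\mathcal V\to P\mathcal Z$ are contractions with $PS'=S''|_{\mathcal V'}$. Then $S'$ extends to a contraction $S:\mathcal V\to\mathcal Z$ with $PS=S''$.

Give $\mathbb R^{mN}$ the inner product defined by $\Sigma+\varepsilon I$, where $\varepsilon>0$. By (b), $P_k\mathsf W^\top$ is a contraction on $\mathcal V_k$. Start with $S=\mathsf W^\top$ on $\mathcal V_{-1}$. Once $S$ is defined on $\mathcal V_{k-1}$, the identity $P_kP_{k-1}=P_k$ gives $P_kS=P_k\mathsf W^\top$ there. Parrott's theorem extends $S$ to a contraction on $\mathcal V_k$ satisfying the same identity. After the last step, a subsequential limit as $\varepsilon\downarrow0$ gives (4).

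By (4), $S-\mathsf W^\top$ maps each $\mathcal V_k$ into $\mathcal Z_k$. It vanishes on $\mathcal V_{-1}=\mathcal V_0\cap\ker\mathsf T_0^\top$. Hence on $\mathcal V_0$ it equals $S_0\mathsf T_0^\top$ for some $S_0$ with range in $\mathcal Z_0$. After this term is subtracted, the remainder vanishes on $\mathcal V_0$ and still maps each $\mathcal V_k$ into $\mathcal Z_k$. Repeating the argument yields
$$S=\mathsf W^\top+\sum_jS_j\mathsf T_j^\top,\qquad \operatorname{range}S_j\subset\mathcal Z_j.$$
Therefore $d_j=S_j^\top z$ is an affine function of $\bar\eta_0,\dots,\bar\eta_j$, and it produces $\nu=\bar\mu+S^\top z$.

Finally, $\Sigma-S^\top S$ is positive semidefinite, and its quadratic form vanishes on $\mathcal V_{-1}$. So $\mathcal N(\mu-\bar\mu,\Sigma-S^\top S)$ is supported on $\mathcal V_{-1}^\perp=\sum_j\operatorname{range}\mathsf T_j$. The attacker draws an independent vector with this law in advance and adds it through a Gaussian sequence $d'$. This proves (c). ∎

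Taking $(\mu,\Sigma)=(0,I)$ gives an exact test for whether the residual can be made white on the horizon.

**Remark 1.** Theorem 1 also applies with $y$ in place of $\nu$. Two modes, each with its own injection channels and attacker observations, can therefore produce the same square-integrable output law if and only if their conditions (b) have a common solution. This is a semidefinite feasibility problem.

## 5. Optimal Attack Detection

We now turn to Problem 1.2. From here on, the matrices in (3) are constant and $\Pi_k$ is computed for $s_0=0$.

For horizon $N$, let $\mathcal V_\circ$ consist of those $h\in\mathcal V_{-1}$ for which $h^\top\nu$ is also unaffected by $s_0$. Define
$$\mathcal C_N=\{\Sigma\succeq0:\ \Sigma=\Pi_{-1}\text{ on }\mathcal V_\circ,\ \ \Sigma\succeq\Pi_k\text{ on }\mathcal V_k\text{ for }-1\le k<N\}.$$
For a positive semidefinite matrix of any size, put
$$J(\Sigma)=\tfrac12\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big).$$
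For real $\Sigma$, this is the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$. The function $J$ is nonnegative and convex, vanishes only at $I$, and has compact sublevel sets. Under (A1), $\Pi_{-1}\succ0$ belongs to $\mathcal C_N$, so
$$J_N=\min_{\Sigma\in\mathcal C_N}J(\Sigma)$$
is finite and attained.

Let $\mathcal S$ be the set of spectral densities $\Phi$ of real stationary sequences in $\mathbb R^m$ such that, almost everywhere on the circle,
$$T^\perp(\Phi-WW^*)T^{\perp*}=0, \tag{5}$$
$$\Phi\succeq MM^*\quad\text{for some }M\in\mathcal M\cap H_2. \tag{6}$$

**Theorem 2 (Optimal Detection Exponent).** Suppose that (3) is time-invariant and satisfies (A1). Then
$$\rho=\sup_N\frac{J_N}N=\lim_{N\to\infty}\frac{J_N}N=\inf_{\Phi\in\mathcal S}\int J(\Phi).$$
The infimum is attained whenever it is finite, and is $\infty$ if $\mathcal S$ is empty.

The proof needs two facts about stationary sequences. Let $\mathfrak m$ be the spectral measure of such a sequence, $\Phi$ the density of its absolutely continuous part, and $\Sigma^N$ the covariance of $N$ consecutive samples. The matrix Szegő theorem [16] states that $N^{-1}\log\det\Sigma^N\to\int\log\det\Phi$. Consequently,
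$$\lim_{N\to\infty} J(\Sigma^N)/N\ge\int J(\Phi),\quad\text{with equality if }\mathfrak m\text{ is absolutely continuous}. \tag{7}$$
The second fact relates $\mathcal V_\circ$ to (5).

**Lemma 2 (Attack-Free Combinations).**

(i) Padding $h\in\mathcal V_\circ$ with zeros on either side gives a vector of $\mathcal V_\circ$ for the longer horizon, with the same value of $h^\top\Pi_{-1}h$.

(ii) If $\Sigma^N=\Pi_{-1}$ on $\mathcal V_\circ$ for every $N$, then (5) holds. The converse is true if $\mathfrak m$ is absolutely continuous.

*Proof.* Let $h=(h_0,\dots,h_{N-1})\in\mathcal V_\circ$. By time invariance, for every $j$, every initial state and every input,
$$h^\top(\nu_j,\dots,\nu_{j+N-1})=h^\top W_{[N]}(\xi_j,\dots,\xi_{j+N-1}).$$
This proves (i). With $h(\lambda)=\sum_ih_i^\top\lambda^{N-1-i}$, it also shows that $h(\lambda)T=0$, that $h(\lambda)W$ is a polynomial, and that $\int|h(\lambda)W|^2=h^\top\Pi_{-1}h$. Since $h(\lambda)$ is a combination of the rows of $T^\perp$, (5) gives $\int h(\lambda)\Phi h(\lambda)^*=h^\top\Pi_{-1}h$. This is the converse in (ii).

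For the direct part, let $\chi=\det(I-\lambda A)$, and let $c$ be any real polynomial row. The row $h(\lambda)=c\chi T^\perp$ annihilates $T$, and $h(\lambda)C(I-\lambda A)^{-1}$ is a polynomial. So it represents a vector of $\mathcal V_\circ$ for large $N$. The hypothesis therefore says that all Toeplitz forms of the Hermitian measure
$$|\chi|^2\,T^\perp(\mathfrak m-WW^*\mathfrak l)\,T^{\perp*}$$
vanish on real vectors, where $\mathfrak l$ is normalized arc length. This measure is finite and has real Fourier coefficients, so it is zero. Its absolutely continuous part gives (5). ∎

*Proof of Theorem 2.*

*Step 1: $\rho\le\liminf J_N/N$.* Prefix (3) with one step that has zero state, no noise and no outputs, and in which the injection sets $s_0$. For this system and $\mu=0$, condition (b) of Theorem 1 says that $\Sigma\in\mathcal C_N$.

Let $\Sigma_N$ attain $J_N$. By Theorem 1, a random initial state and a linear injection produce
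$$\nu=\mathsf M_N\xi+\zeta\sim\mathcal N(0,\Sigma_N),\qquad \mathsf M_N=W_{[N]}+T_{[N]}\mathsf K_NU_{[N]}, \tag{8}$$
where $\mathsf K_N$ is block lower triangular and $\zeta$ is independent of $\xi$. This law is a mixture of the laws in Definition 2, so it triggers the alarm with probability at least $1-\beta_N$. The data processing inequality gives
$$J_N\ge(1-\beta_N)\log(1/\alpha_N)-\log2,$$
which proves the claim.

*Step 2: $\rho\ge J_L/L$ for every $L$.* Fix $\varepsilon>0$. Relax the inequalities defining $\mathcal C_L$ to $\Sigma\succeq\Pi_k-\delta I$ on $\mathcal V_k$, and let $\hat\Sigma$ minimize $J$ on the relaxed set. By compactness of the sublevel sets, $J(\hat\Sigma)\ge J_L-\varepsilon$ for small $\delta>0$.

The point $\Pi_{-1}$ satisfies the equality constraint, and satisfies the relaxed inequalities strictly. The Karush–Kuhn–Tucker conditions therefore hold. Decomposing the semidefinite multipliers into rank-one terms, we obtain
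$$I-\hat\Sigma^{-1}=\Lambda+\sum_ih_ih_i^\top .$$
Here $\Lambda$ is symmetric with range in $\mathcal V_\circ$, and $h_i\in\mathcal V_{k_i}$. Complementary slackness gives $h_i^\top\hat\Sigma h_i\le\sigma_i^2$, where $\sigma_i^2=h_i^\top\Pi_{k_i}h_i$.

For $\theta>0$, define the score of a block of $L$ samples by
$$g(\nu)=\tfrac12\nu^\top\Lambda\nu+\sum_i\frac{1-\cos(\theta h_i^\top\nu)}{\theta^2}-\tfrac12\log\det\hat\Sigma. \tag{9}$$
Since $1-\cos u\le u^2/2$, the score is at most the log-likelihood ratio of $\mathcal N(0,\hat\Sigma)$ to $\mathcal N(0,I)$. Thus $\mathbb Ee^g\le1$ under the white law.

Under (3), the law of $\nu^\top\Lambda\nu$ depends on neither $s_0$ nor the injection, and its mean is $\operatorname{tr}\Lambda\hat\Sigma$. By Lemma 1,
$$\mathbb Eg\ge\tfrac12\operatorname{tr}\Lambda\hat\Sigma+\sum_i\frac{1-e^{-\theta^2\sigma_i^2/2}}{\theta^2}-\tfrac12\log\det\hat\Sigma .$$
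As $\theta\downarrow0$, the right side tends to a limit that is at least
$$\tfrac12\operatorname{tr}\big[(I-\hat\Sigma^{-1})\hat\Sigma\big]-\tfrac12\log\det\hat\Sigma=J(\hat\Sigma).$$
Fix $\theta$ so that $\mathbb Eg\ge J_L-2\varepsilon$ for all initial states and injections. The cosine terms are bounded, so also $\mathbb Eg^2\le c_0$ for a constant $c_0$ independent of both.

Split the record into $n=\lfloor N/L\rfloor$ blocks. Raise an alarm when the total score is at least $n(J_L-3\varepsilon)$. Markov's inequality gives $\alpha_N\le e^{-n(J_L-3\varepsilon)}$.

Conditionally on $\omega$ and the earlier noise, each block is generated by a deterministic initial state and an injection. The two moment bounds therefore hold conditionally. Chebyshev's inequality for martingale differences gives $\beta_N\le c_0/(n\varepsilon^2)$. Letting $\varepsilon\downarrow0$ proves the claim.

Steps 1 and 2 establish the first two equalities of the theorem.

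*Step 3: $\rho\le\int J(\Phi)$ for $\Phi\in\mathcal S$.* Let $\Sigma^N$ be the covariances of the stationary sequence with density $\Phi$. By (6), $\Sigma^N\succeq M_{[N]}M_{[N]}^\top$. The right side is the covariance produced by a linear injection from $s_0=0$. By Theorem 1, $\Sigma^N$ thus satisfies the inequalities defining $\mathcal C_N$. It satisfies the equality by Lemma 2(ii). Hence $J_N\le J(\Sigma^N)$, and (7) applies with equality.

*Step 4: if $\rho<\infty$, some $\Phi\in\mathcal S$ has $\int J(\Phi)\le\rho$.* We average the laws (8) over time.

Since $u-1-\log u\ge u/2-1$ and $J_N\le N\rho$, we have $\operatorname{tr}\Sigma_N=O(N)$. Let $\Xi_N(i,i')$ be the covariance between $(\nu_i,\xi_i)$ and $(\nu_{i'},\xi_{i'})$ under (8). By the Cauchy–Schwarz inequality, the norms of the blocks along any diagonal of $\Xi_N$ sum to $O(N)$.

Put $\ell=\lfloor\sqrt N\rfloor$, and choose probability weights
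$$p_j\propto\max\{0,\min\{1,\ j/\ell,\ (N-\ell-j)/\ell\}\}.$$
Then $p_j\le(1+o(1))/N$ and $|p_{j+1}-p_j|=O(1/(\ell N))$. For fixed $i,i'\ge0$, the averages
$$\sum_jp_j\,\Xi_N(j+i,j+i')$$
are therefore bounded, and they change by $O(1/\ell)$ when both indices increase by one. Along a subsequence they all converge, and the limit is a stationary covariance kernel.

Its $(\xi,\xi)$ part is the identity. Its $(\nu,\xi)$ part is lower triangular, so on $t$ steps it equals $M_{[t]}$ for one power series $M$. Denote its $(\nu,\nu)$ part on $t$ steps by $\Sigma^t$, and let $\Phi$ be the density of the absolutely continuous part of the associated spectral measure.

We verify (6). A diagonal window of a product of block lower triangular matrices is the product of their windows. So each length-$t$ window of $\mathsf M_N$ has the form $W_{[t]}+T_{[t]}\mathsf KU_{[t]}$ with $\mathsf K$ block lower triangular. These matrices form an affine space, which consequently contains $M_{[t]}$. Lemma 3(iii) in the Appendix gives $M\in\mathcal M$. The last diagonal block of the inequality $\Sigma^t\succeq M_{[t]}M_{[t]}^\top$, for all $t$, shows that $M\in H_2$. The absolutely continuous part of the joint spectral measure has density
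$$\begin{bmatrix}\Phi&M\\M^*&I\end{bmatrix}\succeq0,$$
which is (6).

We verify (5). By Lemma 2(i), every length-$t$ window of $\Sigma_N$ equals $\Pi_{-1}$ on $\mathcal V_\circ$. The same is then true of $\Sigma^t$, and Lemma 2(ii) applies.

It remains to bound the cost. By Fischer's determinant inequality and $J\ge0$, the values of $J$ on disjoint windows of $\Sigma_N$ sum to at most $J_N$. Its values on all length-$t$ windows therefore sum to at most $tJ_N\le tN\rho$. Convexity, lower semicontinuity and the bound on $p_j$ give $J(\Sigma^t)\le t\rho$. By (7), $\int J(\Phi)\le\rho$. ∎

The guarantees in Step 2 are uniform in the state at the start of the record. They therefore hold on any interval during which the attacked mode is held, whatever happened earlier.

**Corollary 1 (Right-Invertible Injection).** Under the assumptions of Theorem 2, if $r=m$, then
$$\rho=\inf_{M\in\mathcal M\cap H_2}\int\sum_i\phi(\sigma_i(M)),\qquad \phi(\sigma)=\begin{cases}\tfrac12(\sigma^2-1)-\log\sigma,&\sigma>1,\\0,&\sigma\le1,\end{cases}$$
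where the $\sigma_i(M)$ are the singular values of $M$.

*Proof.* Condition (5) is void. If $\Phi\succeq MM^*$, the ordered eigenvalues of $\Phi$ dominate those of $MM^*$, so $J(\Phi)\ge\sum_i\phi(\sigma_i(M))$. Equality holds when $\Phi$ is obtained from $MM^*$ by raising all eigenvalues below one to one. ∎

## 6. An $H_\infty$ Threshold for Masking

Corollary 1 charges the attacker only for gains above one. This suggests the answer to Problem 1.3. Define
$$\gamma=\inf_{M\in\mathcal M}\|M\|_\infty .$$
Lemma 3(iv) reduces the computation of $\gamma$ to a standard model-matching problem with stable rational data [17].

**Theorem 3 (Masking Dichotomy).** Suppose that (3) is time-invariant and satisfies (A1) and (A2). The following are equivalent.

(a) The switch is maskable.

(b) $\rho=0$.

(c) $T^\perp(WW^*-I)T^{\perp*}=0$ almost everywhere on the unit circle, and $\gamma\le1$.

If they hold, a linear injection masks the switch. If they fail, there are $L$, a vector $h\in\mathbb R^{mL}$ and $\kappa>0$ such that thresholding the average of $\cos(h^\top\nu)$ over consecutive blocks of length $L$ achieves
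$$\max\{\alpha_N,\beta_N\}\le\exp(-\kappa^2\lfloor N/L\rfloor/8). \tag{10}$$
The equivalence of (b) and (c), and (10) when they fail, do not need (A2).

*Proof.* *(a) ⇒ (b).* If $\rho>0$, some detector has $\alpha_N\to0$ and $\beta_N\to0$. Under a masking injection, absolute continuity forces its alarm probability to tend to zero. This is a contradiction.

*(b) ⇔ (c).* By Theorem 2, including attainment, $\rho=0$ if and only if $I\in\mathcal S$. This means that the identity in (c) holds and that some $M\in\mathcal M$ has $\|M\|_\infty\le1$.

It remains to show that a finite $\gamma$ is attained. By Montel's theorem, a minimizing sequence has a subsequence converging coefficientwise to a function of norm at most $\gamma$. By Lemma 3(ii), $\mathcal M$ is closed under such limits.

*(c) ⇒ (a).* Choose $M=W+TKU$ with $\|M\|_\infty\le1$. We use boldface for multiplication operators on $\ell_2\cong H_2$. Put
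$$\Delta=I-\mathbf M\mathbf M^*\succeq0,\qquad \mathcal R=\{f\in\ell_2:\ f=Td\text{ for some formal series }d\}.$$
The attacker will supply the missing covariance $\Delta$, up to finite rank, with private noise.

First, we claim that
$$\operatorname{range}\mathbf M+\mathcal R=\ell_2. \tag{11}$$
Given $f\in\ell_2$, run (3) from $s_0=0$ with $d=0$ and $\xi_k=Z_1s_k+D^\dagger f_k$. By (A1) and (A2), $\xi\in\ell_2$ and $W\xi=f$. Hence $f-M\xi=-TKU\xi$ lies in $\mathcal R$, which proves (11).

Next, consider $R_1=T^\perp$ and $R_2=T^\perp M=T^\perp W$. Both are rational and belong to $H_\infty$, and (c) gives $R_1R_1^*=R_2R_2^*$ on the circle. The operator $\mathbf R_i\mathbf R_i^*$ differs from the Toeplitz operator with symbol $R_iR_i^*$ by a product of Hankel operators. These have finite rank because $R_i$ is rational. Thus
$$\mathbf R_1\Delta\mathbf R_1^*=\mathbf R_1\mathbf R_1^*-\mathbf R_2\mathbf R_2^*$$
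has finite rank, and so does $\mathbf R_1\Delta^{1/2}$.

By Lemma 3(i), $\mathcal R$ is closed and has finite codimension in $\ker\mathbf R_1$. Therefore $\{f:\Delta^{1/2}f\in\mathcal R\}$ is closed and has finite codimension in $\ell_2$. Let $P$ be its orthogonal projector. Then
$$\Sigma'=\mathbf M\mathbf M^*+\Delta^{1/2}P\Delta^{1/2}$$
differs from $I$ by a finite-rank operator. Let $P_0$ and $P_{\mathcal R}$ be the orthogonal projectors onto $\ker\Sigma'$ and $\mathcal R$, and set
$$\Psi=\Delta^{1/2}P\Delta^{1/2}+P_{\mathcal R}P_0P_{\mathcal R},\qquad \Sigma=\mathbf M\mathbf M^*+\Psi .$$
Since $P_0$ has finite rank, so does $\Sigma-I$.

The operator $\Sigma$ is injective. If $\Sigma f=0$, then $f\in\ker\Sigma'$, $\mathbf M^*f=0$ and $P_0P_{\mathcal R}f=0$. Hence $\|P_{\mathcal R}f\|^2=\langle f,P_0P_{\mathcal R}f\rangle=0$, and (11) gives $f=0$.

Let the attacker draw a centered Gaussian sequence $\zeta$ with covariance $\Psi$. The constraints in Lemma 3(i) are countably many finitely supported linear functionals, each orthogonal to $\mathcal R$. Since $\operatorname{range}\Psi\subset\mathcal R$, they all vanish on $\zeta$ almost surely. Thus $\zeta=Td'$ for a Gaussian sequence $d'$. The injection $d=K\bar\eta+d'$ gives
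$$\nu=M\xi+\zeta+\mu(s_0),$$
where $\mu(s_0)$ is the deterministic response to the initial state.

To evaluate this response, take $\zeta=0$ and the noise sequence $\xi^0_k=Z_2(A+BZ_2)^ks_0$. By (A2), $\bar\eta=0$, so nothing is injected, and the residual is
$$\nu^0_k=(C+DZ_2)(A+BZ_2)^ks_0.$$
Hence $\mu(s_0)=\nu^0-M\xi^0\in\ell_2$.

Thus $\nu$ is Gaussian, its mean is in $\ell_2$, and its covariance is an injective finite-rank perturbation of the identity. By the Feldman–Hájek theorem [18], every such law is equivalent to the white law. This proves (a) with a linear injection.

*The bound (10).* If $\rho>0$, then $I\notin\mathcal C_L$ for some $L$. So there is a unit vector $h$ of one of two kinds:

- $h\in\mathcal V_k$ for some $k$, and $\sigma^2=h^\top\Pi_kh>1$;
- $h\in\mathcal V_\circ$, and $\sigma^2=h^\top\Pi_{-1}h<1$.

Under the white law, $\cos(h^\top\nu)$ has mean $e^{-1/2}$. Under (3), its mean given $\omega$ and the earlier noise is at most $e^{-\sigma^2/2}$ in the first case, by Lemma 1. In the second case it equals $e^{-\sigma^2/2}$. Put $\kappa=|e^{-1/2}-e^{-\sigma^2/2}|$ and place the threshold midway. The Azuma–Hoeffding inequality for variables in $[-1,1]$ gives (10). ∎

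The two parts of (c) have distinct meanings. The identity says that the part of the residual out of the attacker's reach must already have the right spectrum. When $r<m$, it holds for at most one value of a common positive scale factor on the noise in the attacked mode. So masking with fewer injection channels than residual components requires an exact algebraic coincidence. When $r=m$, the identity is void and $\gamma$ alone decides.

**Corollary 2 (Closed Forms).** Consider a time-invariant system satisfying (A1).

(i) If the attacker observes nothing, then $\gamma=\|W\|_\infty$.

(ii) Suppose that $F$ has full column rank and $T=\lambda^\tau\tilde T$, where $\tau\ge1$ and $\tilde T(0)$ has full row rank. Then $\gamma=\|W_{[\tau]}\|$. If $\tau=1$, then also $\rho=\sum_i\phi(\sigma_i(D))$.

*Proof.* In case (i), $\mathcal M=\{W\}$.

In case (ii), $\tilde T$ has a right inverse and $U$ has a left inverse among power series. So $\mathcal M$ consists of all series sharing their first $\tau$ coefficients with $W$. The matrix Carathéodory–Fejér theorem [19] states that the least $H_\infty$ norm of such a series is $\|W_{[\tau]}\|$.

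Finally, $\phi(|\cdot|)$ is convex, so $M\mapsto\sum_i\phi(\sigma_i(M))$ is convex. For $\tau=1$, Jensen's inequality shows that the constant $M=D$ is optimal in Corollary 1. ∎

## 7. Examples

### 7.1 One Control Area (Delayed Injection)

Return to Section 2, keeping $b=0.8$ and letting the attacked pole $a$ vary. Here
$$W=\frac{0.8(1-0.2\lambda)}{1-a\lambda},\qquad T=\lambda^\tau W,\qquad U=\frac{0.8}{1-a\lambda}.$$
Assumption (A1) is clear. Assumption (A2) holds because the noise can enforce either $y_k=0.2y_{k-1}$ or $y_k=0$.

The matrix $\begin{bmatrix}b&0\\c&b\end{bmatrix}$ is a contraction if and only if $|c|\le1-b^2$. For $|a|<1$, the maximum of $|W|$ on the circle occurs at $\lambda=\pm1$. Theorem 3 and Corollary 2 therefore give the following exact ranges.

| Attacker | The switch is maskable if and only if |
|---|---|
| Reads $y$, with $\tau=1$ | $a$ is any real number |
| Reads $y$, with $\tau=2$ | $-0.25\le a\le0.65$ |
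| Observes nothing | $-0.04\le a\le0.36$ |

For $\tau=2$, the individual samples can be made standard normal throughout the wider range $-0.55\le a\le0.95$. At $a=0.8$ we have $\gamma^2\approx1.156$, in agreement with Section 2.

### 7.2 Two Control Areas (Partial Access)

Suppose that a switch couples two previously independent areas, so that the residuals become
$$\nu^1_k=b\,\xi^1_k+c\,\xi^2_{k-1}+d_{k-1},\qquad \nu^2_k=\xi^2_k,\qquad b\ne0.$$
The attacker acts on the first area and observes the second through noise: $\eta_k=\xi^2_k+\sigma\xi^3_k$. Assumptions (A1) and (A2) hold, and $T^\perp=[0\ \ 1]$ satisfies the spectral identity. The elements of $\mathcal M$ are
$$M=\begin{bmatrix}b&\lambda(c+K)&\lambda\sigma K\\0&1&0\end{bmatrix}.$$
The second column forces $K=-c$ in any contraction. Hence the switch is maskable if and only if
$$b^2+c^2\sigma^2\le1 .$$
For $c\sigma\ne0$, the minimum-variance gain $K=-c/(1+\sigma^2)$ never masks the switch, because it leaves a correlation with the area that the attacker cannot reach.

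## 8. Conclusion

We characterized when causal data injection can hide a prescribed switch in a linear system with Gaussian noise. On finite horizons, linear injections attain every attainable Gaussian law. For time-invariant systems satisfying (A1), the minimax detection exponent is the value of a convex spectral problem. Under (A2) as well, a spectral identity and the bound $\gamma\le1$ separate permanent masking from exponentially reliable detection. The results assume a single attacker who knows the model and remembers its observations. They do not cover mode switching that reacts to the state during the observation interval.

## References

[1] S. Z. Yong, M. Zhu, and E. Frazzoli. Switching and data injection attacks on stochastic cyber-physical systems: Modeling, resilient estimation and attack mitigation. arXiv:1707.07112, 2017.

[2] S. Z. Yong, M. Zhu, and E. Frazzoli. Simultaneous mode, input and state estimation for switched linear stochastic systems. arXiv:1606.08323, 2016.

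[3] J. Kim and L. Tong. On topology attack of a smart grid: Undetectable attacks and countermeasures. *IEEE J. Sel. Areas Commun.* 31, 2013.

[4] G. Fiore, E. De Santis, and M. D. Di Benedetto. Secure mode distinguishability for switching systems subject to sparse attacks. arXiv:1704.02737, 2017.

[5] C.-Z. Bai, F. Pasqualetti, and V. Gupta. Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica* 82, 2017.

[6] S. Fang and Q. Zhu. Fundamental stealthiness-distortion tradeoffs in dynamical systems under injection attacks: A power spectral analysis. arXiv:2012.02009, 2020.

[7] D. Marelli et al. Statistical approach to detection of attacks for stochastic cyber-physical systems. arXiv:2001.11654, 2020.

[8] H. Zhou and R. Hu. Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach. arXiv:2605.05545, 2026.

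[9] Q. Mairaj ud din, S. G. Bhatti, and Q. Ahmed. When stealth requires memory: Budgeted attack scheduling under a whiteness constraint. arXiv:2610.04276, 2026.

[10] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20, 1975.

[11] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30, 1978.

[12] S. C. Power. The distance to upper triangular operators. *Math. Proc. Cambridge Philos. Soc.* 88, 1980.

[13] Y. Chen, T. T. Georgiou, and M. Pavon. Steering state statistics with output feedback. *IEEE Conference on Decision and Control*, 2015.

[14] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory* 66, 2020.

[15] J. Jin and T. T. Cai. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* 102, 2007.

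[16] N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98, 1957.

[17] B. A. Francis. *A Course in $H_\infty$ Control Theory*. Springer, 1987.

[18] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[19] C. Foias and A. E. Frazho. *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.

## APPENDIX

### A.1 Delay Structure of the Attacker's Channels

The rational matrices $T$ and $U$ have no pole at $\lambda=0$. Each nonzero entry of their Smith–McMillan forms is therefore a power of $\lambda$ times an invertible power series. Hence
$$XT=\begin{bmatrix}\operatorname{diag}(\lambda^{a_1},\dots,\lambda^{a_r})&0\\0&0\end{bmatrix}\tilde X,\qquad UY=\tilde Y\begin{bmatrix}\operatorname{diag}(\lambda^{b_1},\dots,\lambda^{b_{r'}})&0\\0&0\end{bmatrix}. \tag{12}$$
Here $r'$ is the normal rank of $U$, the matrices $X,Y$ are polynomial with polynomial inverses, and $\tilde X,\tilde Y$ are invertible power series. Put $a_i=\infty$ for $i>r$, $b_j=\infty$ for $j>r'$, and $\lambda^\infty=0$. We take $T^\perp$ to be the last $m-r$ rows of $X$.

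**Lemma 3 (Delay Structure).**

(i) A series $f$ has the form $Td$ if and only if $\lambda^{a_i}$ divides $(Xf)_i$ for every $i$. Each coefficient of $d$ can then be taken to be a fixed finite linear combination of coefficients of $f$.

(ii) $M\in\mathcal M$ if and only if $\lambda^{a_i+b_j}$ divides $(X(M-W)Y)_{ij}$ for all $i,j$.

(iii) Suppose that for each $t$ there is a block lower triangular matrix $\mathsf K$, not necessarily Toeplitz, with $M_{[t]}=W_{[t]}+T_{[t]}\mathsf KU_{[t]}$. Then $M\in\mathcal M$.

(iv) Obtain $\hat W$ from $XWY$ by deleting the terms of degree at least $a_i+b_j$ in entry $(i,j)$, and put $W_\circ=X^{-1}\hat WY^{-1}$. Let $T_\circ$ be the first $r$ columns of $X^{-1}$ times $\operatorname{diag}(\lambda^{a_i})$, and let $U_\circ$ be $\operatorname{diag}(\lambda^{b_j})$ times the first $r'$ rows of $Y^{-1}$. If $W_\circ\notin H_\infty$, then $\gamma=\infty$. Otherwise,
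$$\gamma=\inf_{\Theta\in H_\infty}\|W_\circ+T_\circ\Theta U_\circ\|_\infty .$$

*Proof.* Parts (i) and (ii) follow from (12), because $\tilde Xd$ and $\tilde XK\tilde Y$ range over all power series of their sizes.

For (iii), multiply $(M-W)_{[t]}$ by $X_{[t]}$ on the left and $Y_{[t]}$ on the right. By (12), channel $(i,j)$ of the product is a causal map placed between delays of $a_i$ and $b_j$ steps. Hence the coefficients of $(X(M-W)Y)_{ij}$ of degree below $\min\{t,a_i+b_j\}$ vanish. Let $t\to\infty$ and apply (ii).

For (iv), part (ii) shows that $\mathcal M$ consists of the series $M=W_\circ+T_\circ\Theta U_\circ$ with $\Theta$ arbitrary. Such an $M$ is in $H_\infty$ exactly when $XMY$ is. If $a_i+b_j=\infty$, entry $(i,j)$ of $XMY$ equals $\hat W_{ij}$. Otherwise it equals the polynomial $\hat W_{ij}$ plus $\lambda^{a_i+b_j}\Theta_{ij}$. Thus $M\in H_\infty$ if and only if both $W_\circ$ and $\Theta$ are in $H_\infty$. ∎
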